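\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\halmos}{\rule{1ex}{1.4ex}}
\newenvironment{myproof}{\noindent{\em Proof}.\ }{\hspace*{\fill}$\halmos$\medskip}

\title{\LARGE \bf A one-dimensional proof that global exponential stability (and contraction of the unforced system) does not imply entrainment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A system that returns exponentially to rest might be expected to settle into a single periodic motion when it is forced periodically. Duvall and Sontag showed that this can fail, by constructing an unstable periodic orbit of a forced planar system. We give a simpler proof, which uses one scalar equation and the sign of its right-hand side at two points. The same equation is contracting, in an explicit Riemannian metric, when the input is zero.
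\end{abstract}

\section{INTRODUCTION}

A system entrains if, under each periodic input, all of its solutions approach one solution that has the period of the input. Stable linear systems entrain, as do systems that contract uniformly in the input \cite{LS,RBS}. Good behavior under constant inputs is not enough \cite{S}, and a globally exponentially stable (GES) system can even be driven to infinity by small decaying inputs \cite{TH}. Duvall and Sontag \cite{DS} proved that GES does not imply entrainment, even if the input is additive and the Euclidean norm of the unforced state decays with no overshoot. In the positive direction, input-to-state stability and an exponentially stable linearization give entrainment to sufficiently small inputs \cite{KK}.

The proof in \cite{DS}, which is the only earlier one known to us, adds a rotation to a non-monotone radial drift. It tunes a rotating input to a local maximum of that drift, verifies that a certain circle is a periodic orbit, and shows by an estimate in polar coordinates that the circle repels from the inside.

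We show that none of these steps is needed. For
\[
\dot x=-(2+\cos \pi x)\,x+u ,
\]
any input with values strictly between $3$ and $6$ pushes the state down at $x=2$ and up at $x=3$. Solutions starting at these two points therefore never approach each other. No periodic solution has to be found, and the argument covers an open set of inputs of every period.

The use of a non-monotone drift $-g(x)x$, and the metric $1/g^2$, come from \cite{DS}. The sign argument is classical for scalar equations, where it appears in the study of hysteresis and as the method of lower and upper solutions; see, e.g., \cite{HK,OO}. Our contribution is the observation that it proves the whole non-implication.

Section~\ref{sec:main} contains the complete proof. The later sections are supplements. They shorten the proof of the constant-metric theorem of \cite{DS}, and recover the finer features of the original example.

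\section{Background and notation}

We use the notions of \cite{DS}, with $\|\cdot\|$ the Euclidean norm or its induced matrix norm.

\begin{definition}
The system $\dot x=f(x,u)$ \emph{entrains to periodic inputs} if, for each input $u$ of period $T$, there is a solution $\gamma$ of period $T$ such that $\|x(t)-\gamma(t)\|\to0$ for every solution $x$.
\end{definition}

\begin{definition}
The system $\dot x=f(x)$ is \emph{GES} with rate $\lambda>0$ if every solution satisfies $\|x(t)\|\le e^{-\lambda t}\|x(0)\|$ for all $t\ge0$.
\end{definition}

For a $C^1$ vector field $f$ and a symmetric matrix $M(x)$ of class $C^1$ on $\R^n$, write
\[
L_fM=\frac{\partial f}{\partial x}^{T}M+M\frac{\partial f}{\partial x}
+\sum_{l=1}^n f_l\,\frac{\partial M}{\partial x_l}.
\]
This is the Lie derivative of $M$ along $f$. When $n=1$ it equals $M'f+2f'M$.

\begin{definition}
The matrix $M$ is a \emph{contraction metric} for $\dot x=f(x)$ if there are $a,\beta>0$ such that $M\ge aI$ and $L_fM\le-\beta M$ everywhere \cite{LS,APS}.
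\end{definition}

Matrix inequalities are meant in the semidefinite sense. Decreasing $a$ and $\beta$ makes them strict.

\section{Losing entrainment and contraction on the line}
\label{sec:main}

\subsection{A scalar GES system that fails to entrain}

Let $g(x)=2+\cos\pi x$ and $f(x)=-g(x)x$, and consider
\begin{equation}\label{eq:main}
\dot x=f(x)+u(t).
\end{equation}
Since $1\le g\le3$, the analytic function $f$ grows at most linearly. Thus, for continuous $u$, solutions are unique and exist for all $t\ge0$.

\begin{thm}\label{thm:main}
With $u=0$, system \eqref{eq:main} is GES with rate $1$. With any continuous input such that $3<u(t)<6$ for all $t$, the solutions starting at $2$ and at $3$ stay at distance at least $1$ from each other. In particular, for every $T>0$, entrainment fails for the input $u(t)=\frac92+\sin(2\pi t/T)$.
\end{thm}

\begin{myproof}
If $u=0$, then $\frac{d}{dt}x^2=-2g(x)x^2\le-2x^2$, so $|x(t)|\le e^{-t}|x(0)|$. If $3<u<6$, then
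\begin{equation}\label{eq:signs}
\begin{aligned}
\dot x&=u-6<0 &&\text{whenever } x=2,\\
\dot x&=u-3>0 &&\text{whenever } x=3.
\end{aligned}
\end{equation}
Hence no solution can leave $(-\infty,2]$, since it would have $x=2$ and $\dot x\ge0$ at the moment of exit. Likewise, no solution can leave $[3,\infty)$.
\end{myproof}

The conclusion stands if entrainment is taken to require only convergence to the \emph{image} of a periodic solution $\gamma$. Indeed, if the solution starting at $2$ approaches this compact set, then $\gamma$ visits $(-\infty,2]$. By invariance and periodicity $\gamma$ always lies there, so the solution starting at $3$ does not approach its image.

\subsection{The same system contracts until it is forced}

\begin{thm}\label{thm:metric}
With $u=0$, system \eqref{eq:main} has the contraction metric $m=1/g^2$, with $\frac19\le m\le1$ and $\beta=2$. With a constant input $c\in(3,6)$, it has no contraction metric.
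\end{thm}

\begin{myproof}
We have
\begin{equation}\label{eq:lie}
m'f+2f'm=\frac{2xg'}{g^2}-\frac{2(xg'+g)}{g^2}=-2gm ,
\end{equation}
and $1\le g\le3$ gives the first claim. By \eqref{eq:signs}, $f+c$ is negative at $2$ and positive at $3$. At its first zero $p\in(2,3)$ we have $f'(p)\ge0$. Thus every positive $M$ has $L_{f+c}M(p)=2f'(p)M(p)\ge0$.
\end{myproof}

Theorems~\ref{thm:main} and~\ref{thm:metric} prove the main result of \cite{DS}: GES and contraction of the unforced system, even together, do not imply entrainment. The second half of Theorem~\ref{thm:metric} excludes all metrics, whereas the computation in \cite[Sec.~III-B]{DS} concerns one particular metric.

To obtain an example in any dimension $n$, append the equations $\dot x_l=-x_l+u_l$ for $2\le l\le n$. The unforced system is GES with rate $1$ and has the contraction metric $\mathrm{diag}(m,1,\dots,1)$. The first coordinate still prevents entrainment.

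\section{Constant inputs and constant metrics}

Duvall and Sontag also showed that a metric which survives a rich enough family of large constant inputs cannot depend on the state \cite[Thm.~3]{DS}. Their proof uses two lemmas on logarithmic norms. These can be avoided by testing the matrix inequality on one vector, as they do for additive inputs in \cite[Thm.~2]{DS}. The result is related to the Killing field condition of \cite{MS}.

\begin{thm}[Duvall and Sontag]
Let $f(x,u)$ and the symmetric matrix $M(x)$ be $C^1$ in $x\in\R^n$. Given constant inputs $u_{ij}$, with $i\ge1$ and $1\le j\le k$, put $f_{ij}=f(\cdot,u_{ij})$. Assume that, at each $x$:
\begin{enumerate}
\item $L_{f_{ij}}M\le0$ for all $i,j$;
\item there is $\rho>0$ such that, for all large $i$, the vectors $e_{ij}=f_{ij}/\|f_{ij}\|$, $1\le j\le k$, are defined and their convex hull contains the ball of radius $\rho$ about $0$;
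\item $\|\partial f_{ij}/\partial x\|/\|f_{ij}\|\to0$ as $i\to\infty$, for each $j$.
\end{enumerate}
Then $M$ is constant.
\end{thm}

\begin{myproof}
Fix $x,v\in\R^n$. Let $q$ be the gradient of $v^TMv$ at $x$, and let $C=2\|M(x)\|\,\|v\|^2$. Testing 1) on $v$ gives $q\cdot f_{ij}\le C\|\partial f_{ij}/\partial x\|$. By 2) and 3),
\[
\rho\|q\|\le\max_j\, q\cdot e_{ij}
\le C\max_j\frac{\|\partial f_{ij}/\partial x\|}{\|f_{ij}\|}\longrightarrow0 .
\]
So $q=0$. Thus $v^TMv$ is constant for each $v$, and the symmetric matrix $M$ is constant.
\end{myproof}

\section{Further examples and comments}

The example in \cite{DS} has two features beyond the failure of entrainment: it has an unstable periodic orbit, and its input has mean zero. We now recover each of them.

\subsection{An unstable periodic orbit}

\begin{proposition}
For every continuous $T$-periodic input with values in $(3,6)$, system \eqref{eq:main} has a $T$-periodic solution $\gamma$ with $\min\gamma>2$, such that every solution starting in $[2,\gamma(0))$ eventually stays in $(-\infty,2]$.
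\end{proposition}

\begin{myproof}
Let $P$ be the continuous map $x(0)\mapsto x(T)$. By \eqref{eq:signs}, $P(2)<2$ and $P(3)>3$. So $P$ has a least fixed point $p$ in $[2,3]$, with $p>2$, and $P(x)<x$ on $[2,p)$. The solution $\gamma$ starting at $p$ is $T$-periodic. It never enters $(-\infty,2]$, from which it could not return. The iterates of a point of $[2,p)$ decrease until they drop below $2$, since otherwise they would converge to a fixed point in $[2,p)$.
\end{myproof}

\subsection{The original planar example}

Identify $\R^2$ with $\mathbb C$, and put $h(r)=1-\frac12\sin(r^2)$ and $F(r)=-h(r)r$. The system and input of \cite{DS} are
\[
\dot z=\bigl(i-h(|z|)\bigr)z+u,\qquad u(t)=-F(r^*)e^{it},
\]
where $F$ has a strict local maximum at $r^*>0$. The unforced system is GES because $h\ge\frac12$.

For real $x(t)$, the curve $z=x(t)e^{it}$ is a solution exactly when
\[
\dot x=F(x)-F(r^*).
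\]
The right-hand side is positive at $0$, negative just to the left of $r^*$, and zero at $r^*$. So $r^*$ is unstable, and there is another equilibrium $r_0\in(0,r^*)$. The two periodic solutions $r_0e^{it}$ and $r^*e^{it}$ rule out entrainment. Thus the original example is also explained by a scalar sign check, made in a rotating frame.

An explicit contraction metric for its unforced system $\dot r=F(r)$, $\dot\theta=1$ is
\[
M=h(r)^{-2}dr^2+r^2d\theta^2 .
\]
In Cartesian coordinates this is $I+r^{-2}(h(r)^{-2}-1)zz^T$, with $z$ viewed as a real column vector. It is smooth at $0$ because $h$ is an analytic function of $r^2$ with $h(0)=1$, and its eigenvalues lie in $[\frac49,4]$. Apply \eqref{eq:lie}, with $h$ in place of $g$, to the radial term, and $\frac{d}{dt}r^2=-2hr^2$ to the angular term. This shows that the Lie derivative of $M$ is $-2hM\le-M$ for $r>0$, and by continuity also at $0$.

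\subsection{A polynomial example with an input of mean zero}

In the plane, even the non-monotone radial drift can be dropped. Consider the driven Kerr oscillator
\[
\dot z=-z+i|z|^2z+u ,
\]
whose multiple steady responses are well known in optics \cite{DW}. For $u=0$ we have $\frac{d}{dt}|z|^2=-2|z|^2$, so $|z(t)|=e^{-t}|z(0)|$ exactly. The curve $z=ae^{2it}$ is a solution for the input
\[
u(t)=a\bigl(1+i(2-|a|^2)\bigr)e^{2it}.
\]
The choices $a=1$ and $a=1+i$ both give $u(t)=(1+i)e^{2it}$. This one input therefore has two periodic responses, on circles of radii $1$ and $\sqrt2$, and entrainment fails.

\section{Conclusion}

For a scalar system $\dot x=f(x)+u$ with $f(0)=0$, GES asks only that $f(x)/x$ stay below a negative constant. This leaves room for two points $a<b$ with $f(a)<f(b)$. Any continuous input with values strictly between $-f(b)$ and $-f(a)$ then keeps the solutions starting at $a$ and $b$ apart. The gap between stability and entrainment is therefore already present in dimension one, and two values of the vector field suffice to exhibit it.

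\end{document}
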